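# Limits of Semi-Supervised ROC Analysis for Comparing Phenotyping Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Phenotyping; Semi-supervised; ROC Analysis; Model Comparison; Minimax Lower Bounds

## ABSTRACT

**Objective:** The ssROC method of Gao et al. uses unlabeled records to evaluate a phenotyping algorithm (PA), with asymptotic variance no larger than that of supervised ROC analysis (supROC). We determine how far this guarantee extends to comparisons between PAs.

**Materials and methods:** We consider $n$ randomly sampled labels, unlimited unlabeled data, and $k$ fixed PAs. A method reports one estimate per PA. We ask that it improve on supROC for each PA and be no worse for each difference between two PAs.

**Results:** First consider regular, asymptotically linear estimators of the area under the curve (AUC) that treat each PA separately, over smooth but not necessarily concave ROC curves. Any such estimator that improves on supROC for even one curve is worse by an unbounded factor across comparisons. Next allow arbitrary methods, with prevalence bounded away from 0 and 1 and calibration curves of total variation at most 1. Require a fixed positive fraction of the ssROC gain for every AUC, and the precision of supROC for every difference. The minimax excess in $n$ times the mean squared error vanishes if and only if $\log k=o(n)$. It has order $\min\{1,(\log k)/n\}$ when $n$ is large and $\log k\ge\sqrt n$.

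**Discussion:** Either requirement alone can be met asymptotically for any $k$. The dependence on $k$ is the cost of meeting both with one table of estimates.

**Conclusion:** The ssROC guarantee does not extend to comparisons one PA at a time. For the AUC, under the assumptions above, a shared imputation restores it for subexponentially many PAs, and this range cannot be enlarged.

## BACKGROUND AND SIGNIFICANCE

Studies based on electronic health records identify patients with PAs, whose accuracy must be checked against chart review. Because chart review is expensive, Gronsbell and Cai [1] proposed using unlabeled records in this evaluation. Gao et al. [2] developed the idea into ssROC, which recalibrates a PA's score on the labeled records and imputes the missing labels. They proved that ssROC is asymptotically at least as precise as supROC for a point on the ROC curve and for its threshold. For five PAs, they reported typical variance reductions of 30% to 60%.

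Evaluation is often used to choose among PAs, such as several code lists or successive versions of a model. The quantity of interest is then a difference between two estimates. Supervised estimates are computed on the same charts, so their errors largely cancel when the PAs are similar [3]. A method that lowers each variance may also destroy this cancellation. Gao et al. name model comparison as an extension and anticipate that its calibration step will need several scores. They leave open whether their guarantee can be retained.

Later work has established general efficiency bounds for semi-supervised inference [4, 5]. Zou et al. [6] give prediction-powered estimators of ROC parameters that are asymptotically no worse than supervised ones, and Shan et al. [7] combine several predictions with a similar guarantee. Others evaluate several models jointly [8, 9] or compare paired and unpaired designs [10]. For a fixed number of PAs, efficiency theory suggests a solution: regress the label on all scores together. That regression has as many dimensions as there are PAs. One can instead tune an estimator for each difference, but the results need not agree with any single table of estimates. To our knowledge, no earlier result bounds how well one table can serve both evaluation and comparison.

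We prove such bounds. Our estimator uses the augmentation of Robins et al. [11], with its variance controlled by an online regret bound, an approach also taken by Lee and Ma [12]. The aggregation lemma is a version of known results for specialist experts and expert evaluators [13, 14]. The minimax lower bound combines the integration by parts behind the van Trees inequality [15] with a comparison of PAs that disagree only on controls.

## OBJECTIVE

This work has three aims:

1. Show that no regular, asymptotically linear method that treats PAs separately can gain from unlabeled data without harming some comparison, and quantify the harm.
2. Construct one imputation that serves $k$ AUCs and all their differences, with a finite-sample guarantee.
3. Prove that its dependence on $k$ is optimal among all methods.

## MATERIALS AND METHODS

### Data structure & notation

A record has features $X$ and a gold-standard label $Y\in\{0,1\}$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$. We idealize a very large unlabeled dataset by taking the distribution $P_X$ of $X$ as known. Let $\mu=P(Y=1)$ and $\nu=\mu(1-\mu)$.

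A PA is a fixed real-valued score $S=S(X)$. It is *rule-based* if $S\in\{0,1\}$. As in [2], we use the percentile scale. With $H(t)=1\{t>0\}+\frac12 1\{t=0\}$, define
$$U(x)=E\,H[S(x)-S(X)],\qquad m(u)=P(Y=1\mid U=u),\qquad a(u)=E[Y H(u-U)].$$
We call $m$ the calibration curve. The ROC curve is concave when $m$ is nondecreasing. Let $A$ be the AUC, with ties counted as one half. Since $E(YU)=\mu^2/2+\nu A$,
$$A=\tfrac12+\nu^{-1}E[Y(U-\tfrac12)].\tag{1}$$

### Supervised and semi-supervised ROC analysis

The supROC estimator of $A$ is the Mann–Whitney statistic. Its influence function [3] can be written as
$$\phi(u,y)=\frac{g(u)y-b(u)}{\nu},\tag{2}$$
where
$$g(u)=u-(1-\mu)A-\mu(1-A),\qquad b(u)=a(u)-\mu(1-A).$$
Both $g$ and $b$ take values in $[-1,1]$.

For a point on the ROC curve, Gao et al. show that ssROC subtracts from the supervised influence function its conditional mean given the score. Our ssROC benchmark for the AUC is the corresponding function
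$$\phi^{\rm ss}=\phi-E(\phi\mid U)=\nu^{-1}g(U)[Y-m(U)].\tag{3}$$
This is the efficient influence function when only the score is used and its distribution is known [5]. For PAs $j$ and $l$, write
$$V_j^{\rm sup}=E\phi_j^2,\qquad V_j^{\rm ss}=E(\phi_j^{\rm ss})^2,\qquad W_{jl}^{\rm sup}=E(\phi_j-\phi_l)^2 .$$

### Methods that treat each PA separately

Let $\mathcal M$ be the set of infinitely differentiable functions $m:[0,1]\to(0,1)$. Each $m\in\mathcal M$ specifies a distribution of $(U,Y)$ in which the score $S=U$ is uniform.

A *separate method* is an estimator that uses only the labels, one PA's scores, and the distribution of those scores, and that is regular and asymptotically linear at every $m\in\mathcal M$. The influence function of such an estimator differs from the supervised one, $\phi_m$, by a function orthogonal to the tangent space [16, Section 3.3]. Here that space is spanned by the functions $f(U)[Y-m(U)]$. The influence function therefore has the form
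$$\chi_m(u,y)=\phi_m(u,y)-h_m(u),\qquad h_m\in L_2[0,1],\quad \int_0^1h_m=0 .\tag{4}$$
This is the only property we use. supROC corresponds to $h_m=0$, and ssROC to $h_m=E(\phi_m\mid U)$.

A *pair* is a joint distribution of $(Y,U,U')$ whose two PAs have calibration curves $m,m'\in\mathcal M$. The asymptotic variances of the estimated difference are
$$W^{\rm sup}=E[\phi_m(U,Y)-\phi_{m'}(U',Y)]^2,\qquad W^{\rm sep}=E[\chi_m(U,Y)-\chi_{m'}(U',Y)]^2 .$$

### Shared imputation

Our estimator for PAs $S_1,\dots,S_k$ has two steps, detailed in Supplementary Section S1.

**Step 1.** Process the labeled records in order. Before record $i$, every PA and every pair of PAs proposes an imputation. Average the proposals into one function $\widehat p_i(x)$, favoring the targets that earlier averages have served worst.

**Step 2.** For a known function $f$, estimate $E[f(X)Y]$ by
$$\widehat\Gamma(f)=\frac1n\sum_{i=1}^n\Big\{\int f\,\widehat p_i\,dP_X+f(X_i)[Y_i-\widehat p_i(X_i)]\Big\}.\tag{5}$$
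Substitute these estimates into (1) to obtain $\widetilde A_1,\dots,\widetilde A_k$.

### Benchmarks and performance metric

The finite-sample results use two assumptions.

**Assumption 1.** $\mu\in[\eta,1-\eta]$ for a known $\eta\in(0,1/4]$.

**Assumption 2.** Each calibration curve $m_j$ has a version with total variation at most 1.

Assumption 2 covers every monotone calibration curve and every rule-based PA.

Let $T=(T_1,\dots,T_k)$ be any estimator of the $k$ AUCs. It may be biased or randomized, and it may use all scores and all features. For $\gamma\in(0,1]$, its *excess* is the largest, over all $j$ and $l$, of
$$nE(T_j-A_j)^2-\big[(1-\gamma)V_j^{\rm sup}+\gamma V_j^{\rm ss}\big]\quad\text{and}\quad nE[(T_j-T_l)-(A_j-A_l)]^2-W_{jl}^{\rm sup}.$$
Taking $j=l$ shows that the excess is nonnegative. A vanishing excess means that $T$ keeps a fraction $\gamma$ of the ssROC gain for each PA and loses nothing in any comparison. Define
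$$\mathcal R_\gamma(n,k)=\sup_{P_X,\,S_1,\dots,S_k}\ \inf_T\ \sup_{P_{Y\mid X}}\ \text{excess},$$
where the inner supremum is subject to Assumptions 1 and 2.

## RESULTS

### An example with two rule-based PAs

For a rule-based PA with true and false positive rates TPR and FPR, and with $q=P(S=1)$, equations (2) and (3) become
$$2\phi=\frac{Y(S-\mathrm{TPR})}{\mu}-\frac{(1-Y)(S-\mathrm{FPR})}{1-\mu},\qquad 2\phi^{\rm ss}=2\phi-\lambda(S-q),$$
where
$$\lambda=\frac{\mathrm{Cov}(2\phi,S)}{\mathrm{Var}(S)}=\frac{\mathrm{TPR}(1-\mathrm{TPR})-\mathrm{FPR}(1-\mathrm{FPR})}{q(1-q)} .$$
Take two rules $S,S'$ that flag the same cases and equally many, but different, controls. Then
$$2(\phi-\phi')=-\frac{S-S'}{1-\mu},\qquad \phi^{\rm ss}-\phi'^{\,\rm ss}=[1+(1-\mu)\lambda]\,(\phi-\phi').$$
With prevalence 10%, sensitivity 50% and specificity 99%, we have $\lambda\approx4.32$. ssROC then **reduces the asymptotic variance of each AUC by 41% and multiplies that of their difference by about 24**.

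### Every separate method that gains harms a comparison

**Theorem 1.** *Consider a separate method, with influence functions (4).*

*(a) Let the parameter be the AUC, or the threshold, TPR, positive predictive value or negative predictive value at a fixed FPR in $(0,1)$. For every $m\in\mathcal M$ with $h_m\ne0$, some pair with both calibration curves equal to $m$ has $W^{\rm sep}>W^{\rm sup}$.*

*(b) Let the parameter be the AUC, and suppose $h_m\neq0$ for at least one $m\in\mathcal M$. Then there is $c>0$, depending on the method, such that for every sufficiently small $\varepsilon>0$ some pair has*
$$W^{\rm sup}\le\varepsilon\qquad\text{and}\qquad W^{\rm sep}\ge c\,\varepsilon^{1/3}.$$

*(c) Let the parameter be the AUC. There are absolute constants $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $E\chi_m^2\le V^{\rm ss}+\delta$ for every nondecreasing $m\in\mathcal M$, then some pair sharing one concave ROC curve has $W^{\rm sep}\ge c\,\delta^{-2}W^{\rm sup}>0$.*

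Part (a) covers all five parameters reported in [2]. By part (b), a separate AUC method whose comparisons stay within any constant factor of supROC has the influence function of supROC throughout $\mathcal M$. The pairs in (b) need not have concave ROC curves. By part (c), the loss of ssROC itself is unbounded even among concave curves.

### Shared imputation restores the guarantee

**Theorem 2.** *Under Assumption 1, there is a constant $C$, depending only on $\eta$, such that the following holds for all $n,k\ge1$ with*
$$\varepsilon_{n,k}=\nu^{-2}\min\Big\{4,\frac{32\log k}{n}\Big\}+\frac{C}{\sqrt n}.$$
*For all $j$ and $l$,*
$$nE[(\widetilde A_j-\widetilde A_l)-(A_j-A_l)]^2\le W_{jl}^{\rm sup}+\varepsilon_{n,k}.$$
*If Assumption 2 also holds, then for all $j$,*
$$nE(\widetilde A_j-A_j)^2\le V_j^{\rm ss}+\varepsilon_{n,k}.$$

No condition is placed on the dependence among the scores or on the regression of $Y$ on several scores.

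### No method can serve more PAs

**Theorem 3.** *For every $\gamma\in(0,1]$ there are $c_\gamma>0$ and $K_\gamma<\infty$ such that, for all $n,k\ge K_\gamma$,*
$$\mathcal R_\gamma(n,k)\ge c_\gamma\min\Big\{1,\frac{\log k}{n}\Big\}.$$
*The bound holds already for rule-based PAs.*

Since $V_j^{\rm ss}\le V_j^{\rm sup}$, Theorem 2 bounds $\mathcal R_\gamma$ from above for every $\gamma$. The two theorems give the following.

**Corollary 1.** *Fix $\eta$ and $\gamma$. For any sequence $k_n$, $\mathcal R_\gamma(n,k_n)\to0$ if and only if $\log k_n=o(n)$. For large $n$ and $\log k\ge\sqrt n$,*
$$\mathcal R_\gamma(n,k)\asymp\min\{1,(\log k)/n\},$$
*with constants depending only on $\eta$ and $\gamma$.*

**Remark.** The term $\log k$ is not the usual cost of simultaneous inference, because the maximum in the excess is outside the expectation. Either requirement alone can be met to within $O(n^{-1/2})$ for every $k$. For single PAs, apply Theorem 2 with $k=1$ to each. For differences, use supROC: it is a ratio of U-statistics with bounded kernels, so its linearization error has mean square $O(n^{-2})$ under Assumption 1.

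## DISCUSSION

Both lower bounds have the same source. Raising a case's score increases the supervised AUC, whereas raising a control's score decreases it. An adjustment based on unlabeled scores moves in the same direction in both situations, so it must amplify one of them. Two PAs that disagree on the affected class expose the amplification. A shared imputation can learn which disagreements occur in a given collection of PAs. An exponentially large collection can contain every pattern of disagreement. In Theorem 3, it consists of all code lists formed from about $\log_2 k$ codes.

These are worst-case results, and ssROC improves some comparisons. If the two rules in our example disagree only on cases, the variance ratio is $(1-\mu\lambda)^2\approx0.32$. The practical implication is that the variance of a difference must be checked directly, since smaller individual standard errors do not imply a more precise comparison.

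Our results have several limitations. First, the upper bound assumes fixed PAs and known $P_X$. Theorem 3 also covers finite unlabeled samples, which can be simulated from $P_X$. Second, the minimax rate is not determined for $\log k=o(\sqrt n)$, and we do not claim that the exponents in Theorem 1 are sharp. Third, Theorems 2 and 3 concern only the AUC. Finally, the constants in Theorem 2 are too large to be informative with a few hundred labels, and we have not studied the estimator numerically.

## CONCLUSION

Regular, asymptotically linear methods that evaluate PAs one at a time cannot gain from unlabeled data while protecting every comparison. For the AUC, under Assumptions 1 and 2 and with unlimited unlabeled data, a shared imputation achieves both goals asymptotically when $\log k=o(n)$. Outside that range, no method can guarantee any fixed positive fraction of the ssROC gain while matching supROC on all comparisons.

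---

# SUPPLEMENTARY MATERIAL

## S1 Implementation Details of the Shared Imputation

A *target* $e$ is either one PA $j$ or a pair $j<l$, so there are at most $k^2$ targets. Define functions of $x$ by
$$(G_e,B_e)=\begin{cases}\big(g_j(U_j),\ g_j(U_j)\,m_j(U_j)\big), & e=j,\\[2pt] \big(g_j(U_j)-g_l(U_l),\ b_j(U_j)-b_l(U_l)\big), & e=(j,l).\end{cases}$$
By (2) and (3), $V_e:=\nu^{-2}E(G_eY-B_e)^2$ equals $V_j^{\rm ss}$ in the first case and $W_{jl}^{\rm sup}$ in the second.

**Step I: Pilot estimates.** From records $1,\dots,i-1$, estimate:

- $\mu$ by the sample mean, clipped to $[\eta,1-\eta]$;
- $A_j$ by the sample version of (1) with this estimate of $\mu$, clipped to $[0,1]$;
- $a_j(u)$ by the sample mean of $YH(u-U_j)$;
- $m_j$ by the mean label in each of $\lceil\sqrt i\,\rceil$ equal bins of $[0,1]$.

Empty averages are set to $1/2$. Substitution gives functions $G_{e,i}$ and $B_{e,i}$ with values in $[-2,2]$.

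**Step II: Aggregation.** Let $w_{e,i}=G_{e,i}^2/16$, which lies in $[0,1/4]$. Let $\pi_{e,i}$ be $B_{e,i}/G_{e,i}$ clipped to $[0,1]$. Starting from $\Lambda_{e,1}=1$, set
$$\widehat p_i(x)=\frac{\sum_e\Lambda_{e,i}\,w_{e,i}(x)\,\pi_{e,i}(x)}{\sum_e\Lambda_{e,i}\,w_{e,i}(x)},$$
$$\Lambda_{e,i+1}=\Lambda_{e,i}\exp\big\{w_{e,i}\,[(Y_i-\widehat p_i)^2-(Y_i-\pi_{e,i})^2]\big\}.$$
Ratios with zero denominator are set to $1/2$. Here and below, functions appearing together with $Y_i$ are evaluated at $X_i$.

**Step III: Estimation.** With $\widehat\Gamma$ from (5), let $\widetilde\mu$ be $\widehat\Gamma(1)$ clipped to $[\eta/2,1-\eta/2]$, and put
$$\widetilde A_j=\frac12+\frac{\widehat\Gamma(U_j-1/2)}{\widetilde\mu(1-\widetilde\mu)}.$$

## S2 Proof of Theorem 1

For $m\in\mathcal M$, put $f_1=m$ and $f_0=1-m$, so that $P(U\in du,Y=y)=f_y(u)\,du$.

**Lemma 1.** *Fix $m\in\mathcal M$ and $y\in\{0,1\}$. Let $Q$ be a finite measure on $[0,1]^2$ whose two marginals sum to a measure with density at most $f_y$. Then some pair with both calibration curves equal to $m$ satisfies, for every square-integrable $\xi$,*
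$$E[\xi(U,Y)-\xi(U',Y)]^2=2\int[\xi(u,y)-\xi(u',y)]^2\,dQ(u,u').$$

*Proof.* On $\{Y\ne y\}$, set $U'=U$. On $\{Y=y\}$, distribute $(U,U')$ according to $Q$ plus its transpose, and place the remainder of $f_y(u)\,du$ on the diagonal. ∎

### S2.1 Part (a)

Let $d_y=\phi_m(u,y)-\phi_m(u',y)$. We first check that $d_0d_1\le0$ for all $(u,u')$. For the AUC, (2) gives
$$\partial_u\phi_m(u,1)=f_0(u)/\nu,\qquad \partial_u\phi_m(u,0)=-f_1(u)/\nu .\tag{6}$$
For the TPR at FPR $u_0$, with threshold $t$, the supervised influence function is [2]
$$\frac{y}{\mu}\big[1\{u>t\}-\mathrm{ROC}(u_0)\big]-\frac{1-y}{1-\mu}\,\mathrm{ROC}'(u_0)\big[1\{u>t\}-u_0\big].$$
In both cases, $\phi_m(\cdot,1)$ is nondecreasing and $\phi_m(\cdot,0)$ is nonincreasing. The predictive values are smooth functions of the TPR and $\mu$, so their $(d_0,d_1)$ is a multiple of that of the TPR. For the threshold, $d_1=0$.

Put $z=h_m(u)-h_m(u')$. Since $h_m$ is nonzero with mean zero, $\{z\neq0\}$ has positive Lebesgue measure in $[0,1]^2$. It is covered by the two sets $\{z\ne0,\ zd_y\le0\}$, $y=0,1$, so one of them has positive measure. On that set, $(d_y-z)^2>d_y^2$. Because $f_y$ is bounded away from zero, Lemma 1 applies with $Q$ a small multiple of Lebesgue measure on that set. This gives $W^{\rm sep}>W^{\rm sup}$. ∎

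### S2.2 Part (b)

Let $\omega(\varepsilon)$ be the supremum of $W^{\rm sep}$ over pairs with $W^{\rm sup}\le\varepsilon$. If the conclusion fails, then $\omega(\varepsilon_i)=o(\varepsilon_i^{1/3})$ along some sequence $\varepsilon_i\to0$. We show that this forces $h_m=0$ for every $m\in\mathcal M$. By (4), every pair satisfies
$$E[h_m(U)-h_{m'}(U')]^2\le2W^{\rm sup}+2W^{\rm sep}.\tag{7}$$

**Step 1: A staircase approximation.** Fix $m$, with prevalence $\mu$, and an integer $L$. Divide $[0,1]$ into $L$ equal blocks. Split each block into a control interval followed by a case interval, the latter having length equal to the integral of $m$ over the block. Let $m_L$ be the indicator of the case intervals. Then $\int m_L=\mu$ and $\sup_u|\int_0^u(m_L-m)|\le1/L$.

Take $\zeta$ smaller than a quarter of the shortest interval. Extend $m_L$ by its end values outside $[0,1]$. Convolve it with $\zeta^{-1}K(\cdot/\zeta)$, where $K\le1$ is a smooth symmetric density supported on $[-1,1]$. Call the result $\overline m$, and set
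$$m_{L,\zeta}=(1-\zeta)\overline m+\zeta\mu\in\mathcal M .$$
By symmetry of $K$, the prevalence is still $\mu$.

The *core* of an interval consists of its points farther than $\zeta$ from every interior breakpoint. On a core, the minority class has $f_y\le\zeta$. The *bridge* at a breakpoint is the interval of radius $\zeta/4$ around it. On a bridge, $\overline m\in[1/4,3/4]$, so $f_0,f_1\ge1/8$.

**Step 2: The adjustment is nearly constant on the staircase.** Take a bridge $B$, an adjacent core $J$, and the majority class $y$ of $J$. Apply Lemma 1 to $m_{L,\zeta}$ with
$$Q=\frac{\zeta}{16}\,\mathrm{Unif}(B\times J).$$
Its marginal densities are $1/8$ on $B$ and at most $1/32$ on $J$, so the lemma's condition holds.

Between a point of $B$ and a point of $J$, the class $1-y$ has mass at most $3\zeta$. By (6),
$$W^{\rm sup}\le\frac\zeta8\Big(\frac{3\zeta}{\nu}\Big)^2\le\frac{2\zeta^3}{\nu^2}.$$
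Choose $\zeta=\zeta_i$ with $2\zeta_i^3/\nu^2=\varepsilon_i$, and write $h=h_{m_{L,\zeta_i}}$. Then $W^{\rm sep}=o(\zeta_i)$. By (7) and Lemma 1, the average of $[h(u)-h(u')]^2$ over $B\times J$ tends to zero as $i\to\infty$.

That average is the sum of the variance of $h$ on $B$, its variance on $J$, and the squared difference of its two means. For fixed $L$, the cores and bridges form a finite chain, and the total length of the cores tends to 1. Hence there are constants $\kappa_{L,i}$ such that $h_{m_{L,\zeta_i}}-\kappa_{L,i}\to0$ in measure as $i\to\infty$.

Choosing $i$ large enough for each $L$ gives curves $\widetilde m_L\in\mathcal M$ with prevalence $\mu$, and constants $\kappa_L$, such that as $L\to\infty$,
$$\sup_u\Big|\int_0^u(\widetilde m_L-m)\Big|\to0,\qquad h_{\widetilde m_L}-\kappa_L\to0\ \text{ in measure}.\tag{8}$$

**Step 3: Transfer to $m$.** Let $F_y$ and $F_{y,L}$ be the distribution functions of the score given $Y=y$ under $m$ and $\widetilde m_L$. Draw $(U,Y)$ under $m$ and put $U_L=F_{Y,L}^{-1}[F_Y(U)]$. The prevalences agree, so $(Y,U,U_L)$ is a pair with calibration curves $m$ and $\widetilde m_L$.

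By (8), $F_{y,L}\to F_y$ uniformly. Since $F_y$ has a density bounded away from zero, $U_L\to U$ uniformly. Equations (1), (2) and (8) then give $W^{\rm sup}\to0$. The function $\omega$ is nondecreasing and $\omega(\varepsilon_i)\to0$, so $W^{\rm sep}\to0$ as well. By (7) and (8), $h_m(U)-\kappa_L\to0$ in probability. Thus $h_m$ is constant almost everywhere, and its mean is zero. ∎

### S2.3 Part (c)

Put $\zeta=400\delta$. Choose a nondecreasing $m\in\mathcal M$ equal to $1/4$ on $[0,1/4]$ and to $3/4$ on $[1/4+\zeta,1]$. For small $\delta$, both $\mu$ and $1-\mu$ are at least $3/8$, so $g(1/4)\le-1/8$.

Let $h^*=E(\phi_m\mid U)=(gm-b)/\nu$. By orthogonality, $\int(h_m-h^*)^2=E\chi_m^2-V^{\rm ss}\le\delta$. Consider $(u,u')$ uniform on the rectangle
$$[\tfrac14-\zeta,\tfrac14]\times[\tfrac14+\zeta,\tfrac14+2\zeta].$$
The three terms of $\chi_m=\phi_m-h^*-(h_m-h^*)$ change as follows between $u$ and $u'$.

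- By (6), $\phi_m(\cdot,0)$ changes by a nonzero amount of size $O(\zeta)$.
- Since $g$ and $b$ are 1-Lipschitz, $h^*$ changes in absolute value by $|g(1/4)|/(2\nu)+O(\zeta)\ge1/4-O(\zeta)$.
- The change in $h_m-h^*$ has root mean square at most $2\sqrt{\delta/\zeta}=1/10$.

For small $\delta$, the change in $\chi_m(\cdot,0)$ therefore has root mean square at least $1/10$. Lemma 1, with $y=0$ and $Q$ a small multiple of the uniform distribution on the rectangle, gives the claim. ∎

## S3 Proof of Theorem 2

Throughout, $C$ denotes constants depending only on $\eta$.

**Step 1: The pilots approach the benchmarks.** We show that
$$E(G_{e,i}Y_i-B_{e,i})^2\le\nu^2V_e+Ci^{-1/2}.\tag{9}$$
The pilot estimates of $\mu$, $A_j$ and $a_j(u)$, for each $u$, have mean absolute error at most $Ci^{-1/2}$. They are independent of record $i$, so
$$E|G_{e,i}(X_i)-G_e(X_i)|\le Ci^{-1/2}.\tag{10}$$
For a pair, the same bound holds for $B_{e,i}$, and (9) follows from boundedness.

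For a single PA, let $\widehat m$ be the histogram estimate with $J=\lceil\sqrt i\,\rceil$ bins. By (10) and $E(Y\mid U_j)=m_j(U_j)$, the left side of (9) is at most
$$\nu^2V_e+E[\widehat m(U_j)-m_j(U_j)]^2+Ci^{-1/2}.$$
The middle term is the sum of an estimation error and an approximation error.

A bin of probability $p$ containing $N$ pilot records contributes at most $p\,E[1/(N+1)]\le1/i$ to the estimation error. That error is therefore at most $J/i$.

A bin corresponding to a single score value has no approximation error. Every other bin has probability at most $2/J$, because for $s<s'$, $P(s\le S\le s')$ is at most twice the difference between the percentiles of $s'$ and $s$. By Assumption 2, the squared oscillations of $m_j$ over the bins sum to at most 1. The approximation error is therefore at most $2/J$, which proves (9).

**Step 2: The shared imputation competes with every pilot.**

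**Lemma 2** (cf. [13, 14]). *For every target $e$ and every data sequence,*
$$\sum_{i=1}^nG_{e,i}^2(Y_i-\widehat p_i)^2\le\sum_{i=1}^n(G_{e,i}Y_i-B_{e,i})^2+32\log k .$$

*Proof.* Fix $i$ and suppress it from the notation. Let $t_e=2w_e(Y-\widehat p)(\pi_e-\widehat p)$. Since $w_e\le1/4$, we have $|t_e|\le1/2$ and $t_e^2\le w_e(\pi_e-\widehat p)^2$. The exponent in the update of $\Lambda_e$ is thus
$$t_e-w_e(\pi_e-\widehat p)^2\le t_e-t_e^2\le\log(1+t_e).$$
The definition of $\widehat p$ gives $\sum_e\Lambda_et_e=0$, so $\sum_e\Lambda_e$ never increases. Hence $\Lambda_{e,n+1}\le k^2$, that is,
$$\sum_iG_{e,i}^2\big[(Y_i-\widehat p_i)^2-(Y_i-\pi_{e,i})^2\big]\le32\log k .$$
Clipping to $[0,1]$ cannot increase the distance to $Y_i$, so $G_{e,i}^2(Y_i-\pi_{e,i})^2\le(G_{e,i}Y_i-B_{e,i})^2$. ∎

**Step 3: The variance bound.** Let $\Delta(f)=\widehat\Gamma(f)-E[f(X)Y]$, which is linear in $f$. Since $\widehat p_i$ depends only on earlier records, $n\Delta(f)$ is a sum of martingale differences. These are the variables $f(X_i)(Y_i-\widehat p_i)$, centered at their conditional means. Thus
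$$nE\Delta(G_e)^2\le\frac1n\sum_{i=1}^nE\big[G_e^2(Y_i-\widehat p_i)^2\big].$$
The right side is at most 4. By (10), Lemma 2 and (9), it is also at most
$$\nu^2V_e+\frac{32\log k}{n}+\frac C{\sqrt n}.$$

**Step 4: Linearization.** Note that $g_j(u)=u-\frac12-(A_j-\frac12)(1-2\mu)$. We claim that
$$\widetilde A_j-A_j=\nu^{-1}\Delta(G_j)+R_j,\qquad |R_j|\le C\big[\Delta(1)^2+\Delta(U_j-\tfrac12)^2\big].$$
If $|\Delta(1)|\le\eta/2$, no clipping occurs and this is Taylor's theorem. Otherwise it holds because $R_j$ is bounded.

The martingale differences are bounded, so Azuma's inequality gives $ER_j^2\le Cn^{-2}$. Since $nE\Delta(G_e)^2\le4$, the Cauchy–Schwarz inequality shows that the remainders add at most $Cn^{-1/2}$ to $n$ times the mean squared error of any target. Step 3 now gives both inequalities. Assumption 2 was used only in (9) for single PAs. ∎

## S4 Proof of Theorem 3

**Step 1: A collection of code lists.** Let $X\in\{0,1,\dots,M\}$, with $P(X=0)=1-\theta$ and $P(X=x)=\theta/M$ for $x\ge1$, where $\theta\le1/4$. For each $I\in\{0,1\}^M$, include the rule $S$ with $S(0)=0$ and $S(x)=I_x$ for $x\ge1$.

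The unknown parameter is $y\in\{0,1\}^M$. Set $P(Y=1\mid X=0)=1/3$, and $Y=y_x$ when $X=x\ge1$. A bar denotes an average over $x=1,\dots,M$. Then $\mu=(1-\theta)/3+\theta\overline y\in[1/4,1/2]$, so Assumptions 1 and 2 hold.

For a rule, $U-1/2=(S-ES)/2$. Writing $\nu_*=2/9$, equation (1) gives
$$\tau_I:=\frac{2\nu_*}{\theta}\Big(A_I-\frac12\Big)=\frac{\nu_*}{\nu}\big(\overline{Iy}-\mu\overline I\big)=:\Psi(\overline{Iy},\overline I,\overline y).$$
The gradient of $\Psi$ is $(1,-1/3,0)+O(\theta)$ uniformly on $[0,1]^3$.

In (2), $g=S/2+O(\theta)$ and $b=S/6+O(\theta)$ uniformly. Since $P(S=1)\le\theta$, we obtain, uniformly in $I$, $I'$ and $y$,
$$\begin{aligned}
4\nu_*^2\theta^{-1}V_I^{\rm sup}&=\overline{I(y-1/3)^2}+O(\theta),\\
4\nu_*^2\theta^{-1}V_I^{\rm ss}&\le\overline I/4+O(\theta),\\
4\nu_*^2\theta^{-1}W_{II'}^{\rm sup}&=\overline{(I-I')^2(y-1/3)^2}+O(\theta).
\end{aligned}\tag{11}$$

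Put $r=n\theta$. Steps 2–4 prove the following.

**Claim.** *Along any sequence with $\theta\to0$, $r\to\infty$ and $r/M\to0$, no sequence of estimators has excess $o(\theta)$ uniformly in $y$.*

Suppose that such estimators $T=(T_I)$ exist. By Jensen's inequality, we may assume they are not randomized.

**Step 2: Two random rules.** Let $\rho=\gamma/2$ and $\sigma^2=\rho(1-\rho)$. Draw $\alpha_0,\alpha_1$ independently from the density
$$\psi(\alpha)=r^{1/4}\cos^2\!\big[\tfrac{\pi}{2}r^{1/4}(\alpha-\tfrac12)\big],\qquad|\alpha-\tfrac12|\le r^{-1/4}.$$
It vanishes at the endpoints and has Fisher information $\pi^2\sqrt r$.

Given $(\alpha_0,\alpha_1)$, draw independently for each $x$ a flag $I_x\sim\mathrm{Bern}(\rho)$ and then a label $y_x\sim\mathrm{Bern}(\alpha_{I_x})$. Let
$$\rho_0=P(I_x=1\mid y_x=0,\alpha_0,\alpha_1),$$
which tends to $\rho$ uniformly. Form $I'$ by keeping $I'_x=I_x$ where $y_x=1$ and drawing a new independent $\mathrm{Bern}(\rho_0)$ flag where $y_x=0$. Finally, draw the labeled sample under $y$. From now on, expectations include all these draws.

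Define
$$\widehat\tau_I=\frac{2\nu_*}{\theta}\Big(T_I-\frac12\Big),\qquad D=\sqrt r\,(\widehat\tau_I-\tau_I),\qquad D'=\sqrt r\,(\widehat\tau_{I'}-\tau_{I'}).$$
Then $D^2=4\nu_*^2\theta^{-1}n(T_I-A_I)^2$. The assumed excess bound holds for each fixed $(y,I,I')$. Averaging it and using (11) gives
$$ED^2\le\frac\rho4+\frac{(1-\gamma)\rho}{36}+o(1),\tag{12}$$
$$E(D-D')^2\le\frac{\sigma^2}9+o(1).\tag{13}$$

**Step 3: The error must follow the observed labels.** Let $\mathcal J$ be the set of distinct nonzero values among $X_1,\dots,X_n$. It is independent of $(\alpha_0,\alpha_1,y,I,I')$, and
$$E|\mathcal J|=M[1-(1-\theta/M)^n]=r[1+o(1)].$$
Put
$$Z_1=\frac1{\sqrt r}\sum_{x\in\mathcal J}I_x(y_x-\alpha_1),\quad Z_0=\frac1{\sqrt r}\sum_{x\in\mathcal J}(1-I_x)(y_x-\alpha_0),\quad Z_2=\frac1{\sqrt r}\sum_{x\in\mathcal J}(I_x-\rho).$$
These variables are orthogonal, with
$$EZ_1^2\to\rho/4,\qquad EZ_0^2\to(1-\rho)/4,\qquad EZ_2^2\to\sigma^2.$$

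Let $\tau^\circ=\Psi(\rho\alpha_1,\ \rho,\ \rho\alpha_1+(1-\rho)\alpha_0)$. Since $\Psi$ is Lipschitz, $E(\tau_I-\tau^\circ)^2=O(1/M)$. As $r/M\to0$, the variable $\sqrt r(\widehat\tau_I-\tau^\circ)$ differs from $D$ by $o(1)$ in $L_2$. It is bounded in $L_2$ by (12).

The statistic $\widehat\tau_I$ depends only on $I$ and the labeled sample. These data take finitely many values, and their likelihood in $(\alpha_0,\alpha_1)$ is proportional to
$$\prod_{x\in\mathcal J}\alpha_{I_x}^{y_x}(1-\alpha_{I_x})^{1-y_x}.$$
For $s=0,1$, integration by parts in $\alpha_s$ gives
$$E\Big[(\widehat\tau_I-\tau^\circ)\Big\{\frac{\sqrt r\,Z_s}{\alpha_s(1-\alpha_s)}+\frac{\psi'(\alpha_s)}{\psi(\alpha_s)}\Big\}\Big]=E\frac{\partial\tau^\circ}{\partial\alpha_s}=s\rho+O(\theta).$$
By the Cauchy–Schwarz inequality, the term containing $\psi'/\psi$ is $O(r^{-1/4})$. Also, $\alpha_s(1-\alpha_s)\to1/4$ uniformly. Therefore
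$$E(DZ_1)\to\rho/4,\qquad E(DZ_0)\to0 .\tag{14}$$

**Step 4: The comparison forces a second source of error.** Let
$$Z_3=\frac1{\sqrt r}\sum_{x\in\mathcal J}(1-y_x)(I_x-\rho_0),$$
and define $Z_3'$ in the same way from $I'$. By the definition of $\rho_0$, the variable $(1-\alpha_{I_x})(I_x-\rho_0)$ has mean zero given $(\alpha_0,\alpha_1)$. As a function of the binary variable $I_x$, it therefore equals $\kappa(I_x-\rho)$, where
$$\kappa=(1-\alpha_1)(1-\rho_0)+(1-\alpha_0)\rho_0\to\tfrac12\quad\text{uniformly}.$$
Writing $1-y_x=(1-\alpha_{I_x})-(y_x-\alpha_{I_x})$ now yields
$$Z_3=\kappa Z_2-(1-\rho_0)Z_1+\rho_0Z_0 .\tag{15}$$
In particular, $EZ_3^2\to\sigma^2/2$.

Condition on $(\alpha_0,\alpha_1,y)$, on the flags where $y_x=1$, and on the labeled sample. Then $(D,Z_3)$ and $(D',Z_3')$ are independent and identically distributed, and $Z_3$ has mean zero. Hence
$$2E(DZ_3)=E[(D-D')(Z_3-Z_3')],\qquad E(Z_3-Z_3')^2\to\sigma^2 .$$
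By (13) and the Cauchy–Schwarz inequality, $|E(DZ_3)|\le\sigma^2/6+o(1)$. Combining this with (14) and (15),
$$\tfrac12E(DZ_2)=E(DZ_3)+\frac{\sigma^2}4+o(1)\ge\frac{\sigma^2}{12}+o(1).$$
Bessel's inequality for the orthogonal variables $Z_1$ and $Z_2$ gives
$$ED^2\ge\frac{[E(DZ_1)]^2}{EZ_1^2}+\frac{[E(DZ_2)]^2}{EZ_2^2}\ge\frac\rho4+\frac{(1-\rho)\rho}{36}+o(1).$$
This contradicts (12), because $\rho<\gamma$. The claim is proved.

**Step 5: Choice of parameters.** By the claim, there is $\epsilon\in(0,1/4]$, depending only on $\gamma$, such that every estimator has worst-case excess at least $\epsilon\theta$ whenever
$$\max\{\theta,\ 1/r,\ r/M\}\le\epsilon .$$
Otherwise, counterexamples with $\epsilon\to0$ would form a sequence that the claim excludes.

Take $M=\lfloor\log_2k\rfloor$ and $\theta=\epsilon\min\{1,M/n\}$, and repeat rules to bring their number to $k$. Then $r=\epsilon\min\{n,M\}$, so the displayed condition holds once $\min\{n,M\}\ge\epsilon^{-2}$. Since $M\ge\log k$ for large $k$, we conclude that for all sufficiently large $n$ and $k$,
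$$\mathcal R_\gamma(n,k)\ge\epsilon^2\min\Big\{1,\frac{\log k}{n}\Big\}.\qquad∎$$
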